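# A Square-Root Barrier for Probabilistic Canonical Correlation Analysis with Three Views

Claude

*Autonomous unpublished manuscript*

**Abstract**

With two views, probabilistic canonical correlation analysis (CCA) is fitted by a singular value decomposition. We determine how well it can be fitted with three views when the number $d$ of latent factors is part of the input. A covariance matrix within small relative error $\eta$ of the model can be fitted in polynomial time with error $O(\sqrt\eta)$, and the exponent is optimal unless P = NP. Given $n$ samples from a well-conditioned model, a polynomial-time estimator that returns $d$ factors can reach Kullback–Leibler error $n^{-1/2}$, up to factors polynomial in the dimension. No such estimator reaches a better power of $n$ unless NP = RP, although maximum likelihood reaches $n^{-1}$. The barrier persists with $d+d^{1-\gamma}$ factors for any fixed $\gamma>0$, and disappears with $2d$ factors.

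## 1 Introduction

Bach and Jordan (2005) interpret CCA as maximum likelihood estimation in a model where two Gaussian vectors, or *views*, are independent given a latent vector. The solution also appears in inter-battery factor analysis (Browne, 1979). The model makes sense for any number of views (Browne, 1980, Archambeau and Bach, 2009), but beyond two views no closed form is known and iterative methods are used (Vargas et al., 2019). In this paper, we show that the loss caused by a third view is a square root. Unless NP = RP, the best rate of convergence for fitting the model in polynomial time drops from $n^{-1}$ to exactly $n^{-1/2}$, even if the model is correct and well conditioned. Rates are worst-case and ignore factors polynomial in the dimension, and the latent dimension may grow.

The closest earlier result is due to Tunçel et al. (2022). They prove that decomposing a matrix as low rank plus diagonal is NP-hard, both exactly and within polynomial approximation factors. In our terms, they have an unbounded number of scalar views. We need only three views, and we obtain a threshold that an algorithm attains. Computational barriers are also known for sparse CCA under the planted clique hypothesis (Gao et al., 2017). Worst-case assumptions have given barriers for proper learning (Pitt and Valiant, 1988) and sparse regression (Zhang et al., 2014), and sharp tradeoffs for specially constructed concept classes (Blanc et al., 2025). Like Blanc et al., we run the estimator on data from outside the model that it cannot recognize as such at the given sample size.

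Section 2 recalls the two-view solution and Section 3 states the results. The algorithm is given in Section 4, the hard instances in Section 5, and the statistical consequences in Section 6.

## 2 Review: probabilistic CCA with two views

Consider $\nu$ views of dimensions $m_1,\dots,m_\nu$, with $m=\sum_i m_i$. In probabilistic CCA, $z\sim\mathcal N(0,I_d)$ and the views are conditionally independent with laws $\mathcal N(W_iz,\Psi_i)$. We take the means to be zero. The nonsingular covariance matrices of the model form the set

$$\mathcal M_d=\{\,WW^\top+\Psi\succ0:\ W\in\mathbb R^{m\times d},\ \Psi=\Psi_1\oplus\dots\oplus\Psi_\nu\succcurlyeq0\,\}.$$

The Kullback–Leibler divergence between centered Gaussians is

$$D(\Sigma\|\Sigma')=\tfrac12\left(\operatorname{tr}\Sigma'^{-1}\Sigma-m-\log\det\Sigma'^{-1}\Sigma\right).$$

If the sample covariance matrix $\widetilde\Sigma$ is invertible, maximizing the likelihood amounts to minimizing $D(\widetilde\Sigma\|\Sigma)$ over $\mathcal M_d$. For two views, the answer is as follows (Bach and Jordan, 2005, Theorems 2 and 3).

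**Theorem 1** *Let $\nu=2$ and $d\le\min\{m_1,m_2\}$, and let $\widetilde\Sigma\succ0$ have distinct nonzero canonical correlations. The minimizer keeps the diagonal blocks of $\widetilde\Sigma$ and replaces $\widetilde\Sigma_{11}^{-1/2}\widetilde\Sigma_{12}\widetilde\Sigma_{22}^{-1/2}$ by its singular value decomposition truncated to rank $d$.*

## 3 Probabilistic CCA with three views

### 3.1 Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_H^2=x^\top Hx$. The *relative error* between covariance matrices is

$$\operatorname{err}(\Sigma,\Sigma')=\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|.$$

We have $D(\Sigma\|\Sigma')=\frac12\sum_j(\lambda_j^{-1}-1+\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. Hence a divergence below a suitable absolute constant forces $\operatorname{err}\le1/2$, and whenever $\operatorname{err}\le 1/2$,

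$$D(\Sigma\|\Sigma')=\Theta\big(\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F^2\big).\tag{1}$$

In particular, the divergence then lies between $\Omega(\operatorname{err}^2)$ and $O(m\operatorname{err}^2)$.

We call $\Sigma\in\mathcal M_d$ *regular* if $\Sigma\preccurlyeq2I$ and $\Sigma$ has a decomposition with $\Psi\succcurlyeq I/2$. An algorithm *returns $d'$ factors* if it outputs rational matrices $\Gamma\succcurlyeq0$ and $\Psi\succcurlyeq0$, with $\operatorname{rank}\Gamma\le d'$ and $\Psi$ block diagonal, such that $\widehat\Sigma=\Gamma+\Psi\succ0$. Running time is counted in bit operations.

### 3.2 Fitting a covariance matrix

The upper bound has an absolute constant and needs no assumption on the condition number.

**Theorem 2** *Let $\nu=3$. There is a deterministic polynomial-time algorithm that takes a rational $\widetilde\Sigma\succ0$, an integer $d$ and a rational $\eta\in(0,1/20]$, and has the following guarantee. If $\operatorname{err}(\widetilde\Sigma,\Sigma)\le\eta$ for some $\Sigma\in\mathcal M_d$, it returns $d$ factors with $\operatorname{err}(\widetilde\Sigma,\widehat\Sigma)\le16\sqrt\eta$.*

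The lower bound matches it up to an arbitrarily small power of the dimension.

**Theorem 3** *Let $\nu=3$. Fix $\gamma\in(0,1)$ and an integer $b\ge1$, and let $\eta$ be either $m^{-2b}$ or $4^{-m^b}$. Given $d$ and a rational $\widetilde\Sigma$ with $\|\widetilde\Sigma-I\|\le1/2$, it is NP-hard to distinguish between the following cases:*

*(i) $\operatorname{err}(\widetilde\Sigma,\Sigma)\le\eta$ for some regular $\Sigma\in\mathcal M_d$;*

*(ii) $\operatorname{err}(\widetilde\Sigma,\Sigma)>m^{-\gamma}\sqrt\eta$ for all $\Sigma\in\mathcal M_{d'}$ with $d'\le d+d^{1-\gamma}$.*

Section 5.1 translates these two theorems into statements about the likelihood.

### 3.3 Estimation from samples

An estimator receives the dimensions, $d\le m$, and $n$ independent samples from $\mathcal N(0,\Sigma)$. It is *efficient* if it is a randomized algorithm that reads the samples to $\operatorname{poly}(m,n)$ bits and runs in time $\operatorname{poly}(m,n)$. It has *exponent* $\alpha$ if there is a constant $a$ such that

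$$D(\Sigma\|\widehat\Sigma)\le m^an^{-\alpha}\quad\text{with probability at least }2/3,$$

for all dimensions, all $d$, all regular $\Sigma\in\mathcal M_d$ and all $n\ge m^a$.

**Theorem 4** *Fix the number of views $\nu\ge2$ and $\gamma\in(0,1)$.*

*(a) Maximum likelihood has exponent $1$. So does an efficient estimator that returns $(\nu-1)d$ factors.*

*(b) For $\nu=3$, an efficient estimator that returns $d$ factors has exponent $1/2$.*

*(c) For $\nu=3$, no efficient estimator that returns at most $d+d^{1-\gamma}$ factors has exponent greater than $1/2$, unless NP = RP.*

*(d) For $\nu\ge4$, no such estimator has a positive exponent, unless NP = RP.*

Thus, with three views, $\operatorname{poly}(m)/\epsilon$ samples determine a $d$-factor model with divergence $\epsilon$, but the best sample size for finding one efficiently is quadratic in $1/\epsilon$. The restriction on the number of returned factors is essential, as part (a) shows. In the hard instances $d$ grows with $m$, and we make no claim of hardness for fixed $d$.

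## 4 Proof of Theorem 2

We search for the kernel of the low-rank part of the precision matrix, restricted to the last two views. We first express the conditions on this kernel through a single bilinear form. We then find a subspace that meets them by an eigenvalue computation, and finally turn that subspace into a model.

Put $\delta=2\eta\le1/10$, $k=m_2+m_3$ and $r=k-d$. Assume for now that $r\ge1$. Let $V=\mathbb R^{m_2}\times\mathbb R^{m_3}$, with elements $x=(x_2,x_3)$, and define

$$K=\widetilde\Sigma^{-1}=\begin{pmatrix}K_{11}&K_{1V}\\K_{V1}&H\end{pmatrix},\qquad R=K_{V1}K_{11}^{-1}K_{1V}.$$

On $V\times V$, consider the nonsymmetric bilinear form

$$\beta\big((x,y),(x',y')\big)=x_2^\top K_{23}x_3'-\delta^{-1}x^\top Rx'+4\delta\,(x+y)^\top H(x'-y').\tag{2}$$

The auxiliary variable $y$ will absorb the skew-symmetric part of the error in $K_{23}$.

**Lemma 1** *Under the hypothesis of Theorem 2, there is an $r$-dimensional subspace on which $\beta$ is symmetric and $\beta((x,y),(x,y))\ge\frac\delta2(\|x\|_H^2+\|y\|_H^2)$.*

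**Proof** After adding a small multiple of $I$ to $\Sigma$, we may assume that $\Psi\succ0$ and that $K^*=\Sigma^{-1}$ satisfies $(1-\delta)K\preccurlyeq K^*\preccurlyeq(1+\delta)K$. The matrix $G^*=\Psi^{-1}-K^*$ is positive semidefinite of rank at most $d$. Hence $N=\{x\in V:G^*(0,x)=0\}$ has dimension at least $r$. For $x\in N$, the first two block rows give

$$K^*_{1V}x=0,\qquad K_{23}^*x_3=G^*_{22}x_2.$$

The first identity implies

$$x^\top Rx=\max_{u\ne0}\frac{(u^\top(K-K^*)_{1V}x)^2}{u^\top K_{11}u}\le\delta^2\|x\|_H^2.$$

The second shows that $x_2^\top K^*_{23}x_3'$ is a symmetric positive semidefinite form on $N$. In particular, $x_i^\top K^*_{ii}x_i\le x^\top K^*_{VV}x$ for $i=2,3$, so that $x_i^\top K_{ii}x_i\le2\|x\|_H^2$. Therefore

$$|x_2^\top(K-K^*)_{23}x_3'|\le2\delta\|x\|_H\|x'\|_H\qquad(x,x'\in N).$$

Let $X$ have $r$ columns in $N$, with $X^\top HX=I$. We have shown that $X_2^\top K_{23}X_3=B+E$, where $B$ is symmetric positive semidefinite and $\|E\|\le2\delta$. Put $\Omega=(E-E^\top)/(16\delta)$ and $Y=X\Omega$, so that $\|\Omega\|\le1/4$. The matrix of $\beta$ on the columns of $\binom XY$ is

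$$B+E-\delta^{-1}X^\top RX+4\delta(I-\Omega)^2=B+\tfrac12(E+E^\top)-\delta^{-1}X^\top RX+4\delta(I+\Omega^2).$$

It is symmetric, with eigenvalues at least $-2\delta-\delta+15\delta/4=3\delta/4$. Since $X^\top HX+Y^\top HY\preccurlyeq\frac{17}{16}I$, the lemma follows. ■

The next lemma is a real, algorithmic relative of the theorem of Li and Sze (2008) on totally isotropic subspaces. Like theirs, its proof counts the positive eigenvalues of a pencil and pairs the blocks of a canonical form, here the generic case of the form of Williamson (1936). Let $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$, and call a subspace *isotropic* if $z^\top Jz'$ vanishes on it.

**Lemma 2** *Let $S$ be a rational symmetric $2k\times2k$ matrix whose lower right $k\times k$ block is negative semidefinite, and let $\mu>0$ be rational. Suppose that $z^\top Sz\ge\mu\|z\|^2$ on some isotropic subspace of dimension $r$. From $S,\mu,r$ one can compute in polynomial time a rational $2k\times r$ matrix $Z$ with $Z^\top JZ=0$ and $Z^\top SZ\succ0$.*

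**Proof** Let $S_t=S-\frac\mu2I+t\operatorname{diag}(1,\dots,k,1,\dots,k)$. The discriminant of the characteristic polynomial of $JS_t$ has degree less than $4k^2$ in $t$, and it is nonzero for large $t$. By trying $4k^2$ equally spaced values in $(0,\mu/(4k)]$, we find $S'=S_t$ such that $JS'$ has simple eigenvalues and

$$S-\tfrac\mu2I\preccurlyeq S'\preccurlyeq S-\tfrac\mu4I.$$

The characteristic polynomial of $JS'$ is even, so zero is not an eigenvalue.

Eigenvectors $u,u'$ whose eigenvalues do not sum to zero satisfy $u^\top Ju'=u^\top S'u'=0$. Thus $\mathbb R^{2k}$ splits into the following subspaces, which are orthogonal for both forms.

- The eigenvalues off the imaginary axis give one subspace. Those with negative real part give a subspace $L_0$ of half its dimension, on which both forms vanish.
- Each pair $\pm\mathrm i\omega_j$, with $\omega_j>0$, gives a plane. Rescaling the real and imaginary parts of an eigenvector yields a basis $e_j,f_j$ with $e_j^\top Jf_j=1$, in which $S'$ has matrix $\sigma_j\omega_jI_2$ for a sign $\sigma_j$.

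Take $t>0$ different from all $\omega_j$. The Hermitian matrix $S'+\mathrm itJ$ is nonsingular. It has equally many positive and negative eigenvalues on the first subspace, and has eigenvalues $\sigma_j\omega_j\pm t$ in the basis of the $j$th plane. It is also positive definite on the complexification of the subspace in the hypothesis. Counting positive eigenvalues gives

$$k+\sum_{j:\ \omega_j>t}\sigma_j\ge r.\tag{3}$$

Scan the planes in order of decreasing $\omega_j$, and match each negative plane to an earlier unmatched positive plane whenever one exists. The number of negative planes left unmatched is the largest deficit of a partial sum of the signs. By Eq. (3), this is at most $k-r$.

For a positive plane $j$ matched to a negative plane $l$, take the vectors $e_j+e_l$ and $f_j-f_l$. Their span is isotropic, and $S'$ has matrix $(\omega_j-\omega_l)I_2\succ0$ on it. For an unmatched positive plane, take $e_j$. Together with $L_0$, these vectors span an isotropic subspace $L$ of dimension at least $r$. On $L$ we have $z^\top S'z\ge0$, and hence $z^\top Sz\ge\frac\mu4\|z\|^2$.

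It remains to control the precision. Below, "poly" denotes a polynomial in the input length. Distinct eigenvalues of $JS'$ are $2^{-\mathrm{poly}}$ apart (Mahler, 1964), and they can be approximated in time polynomial in the input length and the number of bits requested (Pan, 2002). Since $-\bar\lambda$ is an eigenvalue whenever $\lambda$ is, we can identify and order the imaginary ones. The spectral projectors $\prod_{l\ne j}(JS'-\lambda_lI)/(\lambda_j-\lambda_l)$ have norm at most $2^{\mathrm{poly}}$. So the unit eigenvectors form a basis of condition number at most $2^{\mathrm{poly}}$, and the rescalings above are by factors between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. We can therefore approximate, to any polynomial number of bits, a matrix $Z=\binom{Z_1}{Z_2}$ with $r$ orthonormal columns in $L$.

For a unit vector $u$, the assumption on the lower right block gives $\mu/4\le u^\top Z^\top SZu\le3\|S\|\,\|Z_1u\|$. The smallest singular value of $Z_1$ is thus at least $2^{-\mathrm{poly}}$. Replace $Z$ by a rational approximation, put $\Delta=Z^\top JZ$, and subtract $\frac12Z_1(Z_1^\top Z_1)^{-1}\Delta$ from $Z_2$. This makes $Z^\top JZ$ exactly zero. Polynomially many bits suffice to keep $Z^\top SZ$ positive definite. ■

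We apply Lemma 2 to the symmetric part of $\beta$, in the coordinates $(x,w)$ given by

$$w=\frac14\begin{pmatrix}0&K_{23}\\-K_{32}&0\end{pmatrix}x-4\delta Hy.$$

In these coordinates the skew-symmetric part of $\beta$ is $J$, and the symmetric part is negative definite on $\{x=0\}$. Lemma 1 supplies a computable margin $\mu$ of polynomial bit length. We obtain rational $k\times r$ matrices $X,Y$ such that $\beta$ has a symmetric positive definite matrix on the columns of $\binom XY$. In particular, $X$ has rank $r$.

**Lemma 3** *From $X,Y$ one can compute a rational $G\succcurlyeq0$ such that $H+G$ is block diagonal and, for all $x$ in the range of $X$,*

$$x^\top Gx\le16\delta\|x\|_H^2,\qquad x^\top Rx\le\delta\|x\|_H^2.$$

**Proof** Since $H\succ0$, we have $x_2^\top K_{23}x_3\le\frac14\|x\|_H^2$. Positivity of Eq. (2) then gives $\delta^{-1}x^\top Rx\le(\frac14+4\delta)\|x\|_H^2$, which implies the second bound.

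For the first, put $H'=4\delta H$ and

$$F=\begin{pmatrix}K_{32}X_2\\H'(X+Y)\end{pmatrix},\qquad U=\begin{pmatrix}X_3\\X-Y\end{pmatrix}.$$

The matrix $F^\top U$ is the matrix of $\beta$ plus $\delta^{-1}X^\top RX$, so it is symmetric positive definite. Define

$$Q=F(F^\top U)^{-1}F^\top+\big(I-U(U^\top U)^{-1}U^\top\big)+(0\oplus H').$$

The first two terms are positive semidefinite and have no common null vector. Hence $Q\succ0$ and $Q\succcurlyeq0\oplus H'$. Moreover,

$$QU=\begin{pmatrix}K_{32}X_2\\2H'X\end{pmatrix}.$$

Let $P=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}\succ0$. Eliminating $X-Y$ from the last identity gives, for $x$ in the range of $X$,

$$K_{32}x_2-Px_3=2Q_{12}Q_{22}^{-1}H'x.$$

Block inversion and the inequality $Q\succcurlyeq0\oplus H'$ give

$$Q_{22}^{-1}Q_{21}P^{-1}Q_{12}Q_{22}^{-1}\preccurlyeq(Q^{-1})_{22}\preccurlyeq H'^{-1}.$$

Now take

$$G=\begin{pmatrix}K_{23}P^{-1}K_{32}&-K_{23}\\-K_{32}&P\end{pmatrix}\succcurlyeq 0.\tag{4}$$

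Then $H+G$ is block diagonal, and $x^\top Gx=\|K_{32}x_2-Px_3\|_{P^{-1}}^2\le4x^\top H'x=16\delta\|x\|_H^2$. ■

**Lemma 4** *From $X,G$ one can compute a model with $d$ factors and $\operatorname{err}(\widetilde\Sigma,\widehat\Sigma)\le11\sqrt\delta$.*

**Proof** Put $\Psi_2\oplus\Psi_3=(H+G)^{-1}$ and $\Gamma_0=\widetilde\Sigma-(0\oplus\Psi_2\oplus\Psi_3)$. Since $H^{-1}$ is a Schur complement of $\widetilde\Sigma$, we have $0\oplus H^{-1}\preccurlyeq\widetilde\Sigma$. Hence $0\preccurlyeq\Gamma_0\preccurlyeq\widetilde\Sigma$.

For $x$ in the range of $X$, let $\xi=K(0,x)$ and $\xi'=(0,(H-R)x)$. Direct calculation and Lemma 3 give

$$\begin{aligned}
\xi^\top\Gamma_0\xi&=x^\top\big(H-H(H+G)^{-1}H\big)x\le x^\top Gx\le16\delta\|x\|_H^2,\\
\|\xi-\xi'\|_{\widetilde\Sigma}^2&=x^\top Rx\le\delta\|x\|_H^2,\\
\|\xi'\|_{\widetilde\Sigma}^2&=x^\top(H-R)x\ge(1-\delta)\|x\|_H^2.
\end{aligned}$$

The vectors $\xi'$ therefore form an $r$-dimensional subspace $L$, and the triangle inequality shows that

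$$\xi'^\top\Gamma_0\xi'\le25\delta\|x\|_H^2\le28\delta\|\xi'\|_{\widetilde\Sigma}^2.$$

Let $\Pi$ be the $\widetilde\Sigma$-orthogonal projector onto $L$, and put

$$\Gamma_1=(I-\Pi)^\top(\Gamma_0+\delta\widetilde\Sigma)(I-\Pi),\qquad\widehat\Sigma=\Gamma_1+(0\oplus\Psi_2\oplus\Psi_3).$$

In coordinates where $\widetilde\Sigma=I$, we have $\|\Gamma_0\Pi\|\le\|\Gamma_0^{1/2}\Pi\|\le\sqrt{28\delta}$. Consequently,

$$\operatorname{err}(\widetilde\Sigma,\widehat\Sigma)\le2\sqrt{28\delta}+\delta\le11\sqrt\delta.$$

Return to the original coordinates. The kernel of $\Gamma_1$ is exactly $L$, whose vectors have zero first block. So the range of $\Gamma_1$ contains that of $E=\binom{I_{m_1}}0$. With $^+$ denoting the pseudoinverse, put

$$\Psi_1=(E^\top\Gamma_1^+E)^{-1},\qquad\Gamma=\Gamma_1-E\Psi_1E^\top.$$

Then $\Gamma=\Gamma_1^{1/2}(I-\Pi_1)\Gamma_1^{1/2}$, where $\Pi_1$ is the orthogonal projector onto the range of $(\Gamma_1^+)^{1/2}E$. Thus $\Gamma$ is positive semidefinite of rank $m-r-m_1=k-r\le d$, and $\widehat\Sigma=\Gamma+(\Psi_1\oplus\Psi_2\oplus\Psi_3)\succ0$. ■

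Lemmas 3 and 4 use a fixed number of rational matrix operations, so the total time is polynomial. If $d\ge k$, set $r=0$, take $P=I$ in Eq. (4), and apply Lemma 4 with $L=\{0\}$. This proves Theorem 2.

## 5 Proof of Theorem 3

We first construct cross-covariances with one unspecified block, such that it is hard to decide whether that block can be filled in with $d$ factors. We then multiply the cross-covariances of the variables on each side of the block by $\varepsilon$. The unspecified block shrinks to order $\varepsilon^2$, while all the others can still be read at order $\varepsilon$.

We reduce from monotone one-in-three satisfiability, which is NP-complete (Schaefer, 1978, Garey and Johnson, 1979). An instance consists of distinct triples $\{u,v,w\}\subset\{1,\dots,p\}$, with $p\ge3$. It is *satisfiable* if there are signs $s_v=\pm1$ with $1+s_u+s_v+s_w=0$ for every triple.

Number the pairs $0\le u<v\le p$ by $e=1,\dots,q$, where $q=p(p+1)/2$. Write $x\in\mathbb R^{4q}$ as $(a,b)$, where $a$ and $b$ have one block $a_e,b_e\in\mathbb R^2$ for each pair. Thus $x^\top Jx'=a^\top b'-b^\top a'$. Let $A_e$ act on both $a_e$ and $b_e$ by $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and by zero on the other blocks. Then $P_e=-A_e^2$ is the projector onto $(a_e,b_e)$. Put

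$$A=\sum_{e=1}^qe\,A_e,\qquad S=JA,\qquad B=J+S+\kappa I,$$

where $\kappa\in(0,1/3]$ is chosen below. The matrix $A$ is skew-symmetric and commutes with $J$. The matrix $S$ is symmetric, commutes with $J$, and has trace zero.

Single out the coordinates $y_0=(a_{01})_1$ and $y_v=(b_{0v})_1$ for $v\ge1$. We define two linear maps of $x$.

- The map $\phi$ lists the entries of $a_{uv}-(y_u,\,y_u+y_v)$ for all pairs, omitting the identically zero entry $(a_{01})_1-y_0$. It has $2q-1$ rows. Each row contains a coordinate that occurs in no other row, so $\phi\phi^\top\succcurlyeq I$.
- The map $g$ lists the entries of $b_{uv}-(y_v,\,y_u+y_v)$ for all pairs, and $y_0+y_u+y_v+y_w$ for all triples.

Replace each of these matrices by the direct sum of $\ell$ copies, keeping its name. Each scalar coordinate thereby becomes a vector in $\mathbb R^\ell$. For an arbitrary matrix $h$ of the appropriate size, define

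$$C_{12}(h)=\begin{pmatrix}I\\h\phi\end{pmatrix},\qquad C_{13}(h)=\begin{pmatrix}I\\g\end{pmatrix},\qquad C_{23}(h)=B,\qquad d=6q\ell.\tag{5}$$

Here $m_2=m_3=4q\ell$. All constants in the $O(\cdot)$ notation of Lemmas 5 to 8 are absolute.

**Lemma 5** *If the instance is satisfiable, there are $h$ and $W\in\mathbb R^{m\times d}$, of norm $(p/\kappa)^{O(1)}$, with $W_iW_j^\top=C_{ij}(h)$ for all $i<j$.*

**Proof** By taking direct sums, we may assume $\ell=1$. Let $s$ be a solution, put $s_0=1$, and consider the $2q$-dimensional subspace

$$N=\{x:\ b_{uv}=s_us_va_{uv}\text{ for all }u<v\}.$$

It is isotropic and invariant under $A$. An orthonormal basis $U$ of $N$ therefore satisfies $U^\top BU=\kappa I$.

Let $x\in N$ and $\theta=\|\phi x\|$. Up to errors $O(\theta)$, we find successively

$$y_v=s_vy_0,\qquad a_{uv}=(s_u,\,s_u+s_v)\,y_0,\qquad b_{uv}=(s_v,\,s_u+s_v)\,y_0.$$

Every entry of $gx$ is thus $O(\theta)$. Hence $g=h\phi$ on $N$ for some $h$ of norm $p^{O(1)}$.

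Put $\Pi^\perp=I-UU^\top$ and $B_0=B-\kappa^{-1}BUU^\top B$. Then $B_0U=0$ and $U^\top B_0=0$. Let $G$ be the matrix of the following quadratic form in $(x,x')$:

$$\kappa^{-1}\|U^\top(B^\top x+Bx')\|^2+2x^\top B_0x'+(1+\|B_0\|)\big(\|\Pi^\perp x\|^2+\|\Pi^\perp x'\|^2\big).$$

Its off-diagonal block is $B$. The last two terms sum to at least $\|\Pi^\perp x\|^2+\|\Pi^\perp x'\|^2$, while

$$U^\top(B^\top x+Bx')=\kappa U^\top(x+x')+U^\top(B^\top\Pi^\perp x+B\Pi^\perp x').$$

It follows that $G\succcurlyeq0$ has kernel $\{(x,-x):x\in N\}$ and rank $6q$. The same two formulas bound $\|\Pi^\perp x\|$, $\|\Pi^\perp x'\|$ and $\|U^\top(x+x')\|$ by $(p/\kappa)^{O(1)}$ times the square root of the form. Hence $\|G\|$ and $\|G^+\|$ are both $(p/\kappa)^{O(1)}$.

Factor $G=W_VW_V^\top$, where $W_V=\binom{W_2}{W_3}$ has $6q$ columns. The matrix $C_{1V}=(C_{12}(h),C_{13}(h))$ vanishes on the kernel of $G$. So $W_1=C_{1V}G^+W_V$ satisfies $W_1W_V^\top=C_{1V}$. ■

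The converse must tolerate both errors and extra factors. With $\ell$ copies, the signs $s_v$ become matrices, and the blocks indexed by pairs force these matrices to nearly commute. Imposing commutation, and rounding by successive measurements, are devices from the theory of nonlocal games (Kempe et al., 2011, Ji, 2013).

**Lemma 6** *There is an absolute integer $c_0$ such that the following holds for $\kappa=p^{-c_0}$. Suppose that $W$ has at most $d+\kappa\ell$ columns and that, for some $h$, $\|W_iW_j^\top-C_{ij}(h)\|\le\kappa$ for all $i<j$. Then the instance is satisfiable. No bound on $\|W\|$ or $\|h\|$ is needed.*

**Proof** Write $M\approx M'$ if $\|M-M'\|_F\le p^{O(1)}\kappa^{1/4}\sqrt\ell$, where the exponent does not depend on $c_0$. Such relations may be multiplied by matrices of norm $p^{O(1)}$, and $p^{O(1)}$ of them may be added.

*Step 1: a nearly isotropic subspace.* The solutions $(x,x')$ of $W_2^\top x+W_3^\top x'=0$ form a space of dimension $r\ge2q\ell-\kappa\ell$. Multiplying the equation by $W_1$ gives

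$$\|C_{12}(h)x+C_{13}(h)x'\|\le\kappa(\|x\|+\|x'\|).$$

By Eq. (5), this implies

$$\|x+x'\|\le3\kappa\|x\|,\qquad\|h\phi x-gx\|\le p^{O(1)}\kappa\|x\|.\tag{6}$$

So the first components $x$ form a space $N$ of dimension $r$. Let $\Pi$ be its orthogonal projector.

For two solutions $(x,x')$ and $(z,z')$, we have $-x^\top W_2W_3^\top z'=x^\top W_2W_2^\top z$. The right side is a symmetric positive semidefinite form. The left side is within $p^{O(1)}\kappa\|x\|\|z\|$ of $x^\top Bz$. Taking skew-symmetric and symmetric parts, we get

$$\|\Pi J\Pi\|\le p^{O(1)}\kappa,\qquad\Pi S\Pi\succcurlyeq-p^{O(1)}\kappa I.\tag{7}$$

*Step 2: the subspace is nearly invariant.* Put $\Pi'=J\Pi J^\top$ and $\Delta=I-\Pi-\Pi'$. Then

$$\|\Delta\|_F^2=4q\ell-2r+2\|\Pi J\Pi\|_F^2\le p^{O(1)}\kappa\ell.$$

Since $S$ has trace zero and commutes with $J$,

$$2\operatorname{tr}S\Pi=-\operatorname{tr}S\Delta\le p^{O(1)}\sqrt\kappa\,\ell.$$

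Together with Eq. (7), this bounds the sum of the absolute eigenvalues of $\Pi S\Pi$ by $p^{O(1)}\sqrt\kappa\,\ell$. As $\|S\|=q$, we conclude that $\Pi S\Pi\approx0$. Hence

$$(I-\Pi)A\Pi=\Delta A\Pi-J\Pi S\Pi\approx0,$$

and $A\Pi\approx\Pi A$ because $A$ is skew-symmetric.

Each of $A_e$ and $P_e$ equals $f(A)$ for a function $f$ that is $1$-Lipschitz on the spectrum $\{\pm\mathrm i,\dots,\pm q\mathrm i\}$. Comparing entries in an orthonormal eigenbasis of $A$ gives $\|f(A)\Pi-\Pi f(A)\|_F\le\|A\Pi-\Pi A\|_F$. Using Eq. (7) again, we obtain

$$\Pi JP_e\Pi\approx0,\qquad\Pi JA_e\Pi\approx0\qquad(e=1,\dots,q).\tag{8}$$

*Step 3: nearly commuting involutions.* The space $N\cap\ker\phi$ has dimension at least $(1-\kappa)\ell$. Choose a matrix $U$ with $\ell$ columns in this space, orthonormal except for at most $\kappa\ell$ zero columns. Then $U^\top U\approx I$ and $\phi U=0$, and Eq. (6) gives $gU\approx0$.

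Let $Y_v$ be the $\ell\times\ell$ block of $U$ at the coordinate $y_v$. The blocks of $U$ at $a_{uv}$ are $Y_u$ and $Y_u+Y_v$. Those at $b_{uv}$ are $\approx Y_v$ and $\approx Y_u+Y_v$. Substituting in Eq. (8), and using the last rows of $g$, we find for all pairs and all triples that

$$Y_u^\top Y_v\approx Y_v^\top Y_u,\qquad Y_u^\top Y_u\approx Y_v^\top Y_v,\qquad Y_0+Y_u+Y_v+Y_w\approx0.\tag{9}$$

Furthermore,

$$I\approx\sum_{u<v}\Big(Y_u^\top Y_u+Y_v^\top Y_v+2(Y_u+Y_v)^\top(Y_u+Y_v)\Big)\preccurlyeq5\sum_{u<v}\big(Y_u^\top Y_u+Y_v^\top Y_v\big).$$

Thus $I\preccurlyeq10qY_0^\top Y_0+E$ for a symmetric $E\approx0$. At most $4\|E\|_F^2$ singular values of $Y_0$ can then be smaller than $(20q)^{-1/2}$. Raising them to that value gives $\bar Y_0\approx Y_0$ with $\|\bar Y_0^{-1}\|\le\sqrt{20q}$.

Put $O_v=Y_v\bar Y_0^{-1}$. Then $O_0\approx I$, and Eq. (9) gives $O_v\approx O_v^\top$ and $O_v^2\approx I$. Replace $O_v$ by its symmetric part, and round each eigenvalue $\lambda$ to the nearest of $\pm1$, which moves it by at most $|\lambda^2-1|$. We now have symmetric matrices that satisfy $O_v^2=I$ exactly, and

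$$O_uO_v\approx O_vO_u,\qquad I+O_u+O_v+O_w\approx0\quad\text{for every triple}.$$

*Step 4: rounding.* Draw $s\in\{\pm1\}^p$ with probability

$$\frac1\ell\left\|\frac{I+s_pO_p}2\cdots\frac{I+s_1O_1}2\right\|_F^2.$$

Put $\Phi_w(M)=\frac12(M+O_wMO_w)$. Summing out the signs one at a time shows that these probabilities add to one, that $\mathbb E s_v=\ell^{-1}\operatorname{tr}O_v$, and that

$$\mathbb E\,s_us_v=\ell^{-1}\operatorname{tr}\big(O_v\,\Phi_{v-1}\circ\dots\circ\Phi_{u+1}(O_u)\big)\qquad(1\le u<v).$$

Each $\Phi_w$ is a contraction in the Frobenius norm, and $\Phi_w(O_u)\approx O_u$. Hence $\mathbb E\,s_us_v$ is within $p^{O(1)}\kappa^{1/4}$ of $\ell^{-1}\operatorname{tr}O_uO_v$. Summing over the triples,

$$\mathbb E\sum(1+s_u+s_v+s_w)^2\le\frac1\ell\sum\|I+O_u+O_v+O_w\|_F^2+p^{O(1)}\kappa^{1/4}\le p^{O(1)}\kappa^{1/4}.$$

For $c_0$ large enough, this is less than one. The random sum is a nonnegative integer, so it vanishes for some $s$. ■

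We fix this value of $\kappa$ from now on.

**Lemma 7** *There is an absolute integer $c$ with the following property. Given an instance, $\ell\ge1$ in unary and a rational $\varepsilon\in(0,1]$, one can construct in polynomial time a three-view matrix $\Sigma_0$ with $\|\Sigma_0-I\|\le1/2$. The dimensions do not depend on $\varepsilon$ and satisfy $\ell\le d\le m\le p^c\ell$. Moreover:*

*(i) if the instance is satisfiable, then $\|\Sigma-\Sigma_0\|\le\varepsilon^2$ for some regular $\Sigma\in\mathcal M_d$;*

*(ii) otherwise, $\|\widehat\Sigma-\Sigma_0\|>p^{-c}\varepsilon$ for all $\widehat\Sigma\in\mathcal M_{d'}$ with $d'\le(1+p^{-c})d$.*

**Proof** Let $\Pi_\phi$ be the orthogonal projector onto the row space of $\phi$. With the first view partitioned as in Eq. (5), put

$$T_1=I\oplus\varepsilon I,\qquad T_2=(I-\Pi_\phi)+\varepsilon\Pi_\phi,\qquad T_3=I.$$

Let $\Sigma(h)$ be the symmetric matrix with identity diagonal blocks and with blocks $\tau T_iC_{ij}(h)T_j$ for $i<j$. Put $\Sigma_0=\Sigma(0)$. We take $\tau$ to be a fixed negative power of $p$, so small that $\|\Sigma_0-I\|\le1/2$ and that the bounds of Lemma 5 imply $\tau\|W\|^2\le1/4$ and $\tau\|h\phi\|\le1$.

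(i) Take $h,W$ from Lemma 5. Then $\Sigma(h)$ is regular, with loadings $\sqrt\tau\,T_iW_i$ and noise covariances $I-\tau T_iW_iW_i^\top T_i$. It differs from $\Sigma_0$ only by the block $\tau\varepsilon^2h\phi$ and its transpose.

(ii) Suppose that $E=\widehat\Sigma-\Sigma_0$ has norm at most $\tau\kappa\varepsilon/2$, and that the loading matrix $\widehat W$ has at most $d+\kappa\ell$ columns. With $W_i=\tau^{-1/2}T_i^{-1}\widehat W_i$, we have

$$W_iW_j^\top-C_{ij}(0)=\tau^{-1}T_i^{-1}E_{ij}T_j^{-1}.$$

This has norm at most $\kappa/2$ for the blocks $(1,3)$ and $(2,3)$, and for the upper part of block $(1,2)$. If $E'$ is the lower part of $E_{12}$, the remaining part equals

$$\tau^{-1}\varepsilon^{-1}E'(I-\Pi_\phi)+\tau^{-1}\varepsilon^{-2}E'\Pi_\phi.$$

The first term has norm at most $\kappa/2$. The second has the form $h\phi$. Lemma 6 then shows that the instance is satisfiable. It remains to take $c$ large enough. ■

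To prove Theorem 3, take $\ell=p^{\lceil(c+1)/\gamma\rceil}$, $\varepsilon=\sqrt\eta/2$ and $\widetilde\Sigma=\Sigma_0$. Then $d^{1-\gamma}\le p^{-c}d$ and $m^\gamma\ge3p^c$. Since

$$\tfrac23\|\Sigma-\Sigma_0\|\le\operatorname{err}(\Sigma_0,\Sigma)\le2\|\Sigma-\Sigma_0\|,$$

the two cases of Lemma 7 give the two cases of the theorem.

### 5.1 Approximate maximum likelihood

For two views, Theorem 1 gives the exact minimizer of $D(\widetilde\Sigma\|\Sigma)$. The following theorem describes what can replace it for three views.

**Theorem 5** *Let $\nu=3$. Suppose we are given $d$, a rational $\widetilde\Sigma\succ0$, and a rational $\omega>0$ below a suitable absolute constant, such that $\min_{\Sigma\in\mathcal M_d}D(\widetilde\Sigma\|\Sigma)\le\omega$. In polynomial time one can return $d$ factors with*

$$D(\widetilde\Sigma\|\widehat\Sigma)=O(m\sqrt\omega).$$

*For fixed $a\ge1$ and $\gamma\in(0,1)$, no deterministic polynomial-time algorithm can guarantee $D(\widetilde\Sigma\|\widehat\Sigma)\le2^{m^a}\omega^{1/2+\gamma}$ unless P = NP. In particular, none then finds a fit within a factor $2^{m^a}$ of the minimum.*

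**Proof** The first claim follows from Eq. (1) and Theorem 2 with $\eta=\Theta(\sqrt\omega)$. For the second, use Theorem 3 with $\eta=4^{-m^b}$ and $b>a$. In case (i), the promise holds with $\omega=\Theta(m\eta^2)$. The output would then have relative error $O(2^{m^a}m\,\eta^{1/2+\gamma})$, which is below $m^{-1}\sqrt\eta$ for large $m$. This can be checked in polynomial time and is impossible in case (ii). The last claim is the case $\gamma=1/2$. ■

### 5.2 Four views

A fourth view can remove the unspecified block altogether. Its unknown noise covariance produces an unknown cross-covariance through a Schur complement, a device that Tunçel et al. (2022) use for diagonal noise.

**Lemma 8** *For each fixed $\nu\ge4$, the statement of Lemma 7 holds with $\nu$ views and $\varepsilon=1$, for a larger constant $c$, with the stronger conclusion in case (i) that $\Sigma_0$ itself is a regular element of $\mathcal M_d$.*

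**Proof** Views beyond the fourth can be independent standard Gaussian variables, so let $\nu=4$. The fourth view has one coordinate for each row of $\phi$ and each row of $g$. Keep the blocks $C_{ij}(0)$ among the first three views, and put

$$C_{41}=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad C_{42}=\begin{pmatrix}\phi\\0\end{pmatrix},\qquad C_{43}=0.$$

Let $C$ be the resulting symmetric matrix with zero diagonal blocks. Put $\Sigma_0=I+\tau C$, where $\tau$ is a sufficiently small fixed negative power of $p$. The latent dimension is now $6q\ell+m_4$. For any $m_4\times m_4$ matrix $M$,

$$C_{ij}(h)+C_{i4}MC_{4j}=C_{ij}(h+M_{21})\qquad(i<j\le3).\tag{10}$$

In the satisfiable case, take $h,W$ from Lemma 5. Let $M\succcurlyeq I$ be symmetric, with diagonal blocks $(1+\|h\|)I$ and $M_{21}=-h$. By Eq. (10), the loadings $(W_i,\,C_{i4}M^{1/2})$ for $i\le3$ and $(0,\,M^{-1/2})$ for $i=4$ reproduce every off-diagonal block of $C$. Their norms are $p^{O(1)}$, so $\Sigma_0$ is regular for our choice of $\tau$.

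Conversely, suppose that $\|\widehat\Sigma-\Sigma_0\|\le\tau\theta$ with $\theta\le1/4$, using at most $6q\ell+m_4+\kappa\ell$ factors. Then $W=\tau^{-1/2}\widehat W$ satisfies $\|W\|^2\le2/\tau$ and reproduces the off-diagonal blocks of $C$ within $\theta$. Since $\phi\phi^\top\succcurlyeq I$, the smallest singular value of $\binom{C_{14}}{C_{24}}$ is at least one. Therefore $W_4$ has full row rank, and $M=(W_4W_4^\top)^{-1}$ has norm at most $8/\tau$.

Project the rows of $W_1,W_2,W_3$ onto the orthogonal complement of the row space of $W_4$. This removes $m_4$ factors. By Eq. (10), the new cross-products $W_iW_j^\top-W_iW_4^\top MW_4W_j^\top$ are within $p^{O(1)}\theta$ of $C_{ij}(-M_{21})$. If $\theta$ is a small enough fixed negative power of $p$, Lemma 6 shows that the instance is satisfiable. ■

## 6 Proof of Theorem 4

We use the standard bound $\operatorname{err}(\Sigma,\widetilde\Sigma)=O(\sqrt{m/n})$, valid with probability at least $0.9$ for $n\ge m$ (Vershynin, 2018, Theorem 4.6.1). For regular $\Sigma$, rounding the samples to polynomially many bits preserves it. In the first two parts, we work on this event and take $\eta$ to be a rational number of order $\sqrt{m/n}$ with $\operatorname{err}(\widetilde\Sigma,\Sigma)\le\eta$.

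*Part (a).* The maximum likelihood estimate exists, because $\mathcal M_d$ is closed in the positive definite cone and $D(\widetilde\Sigma\|\cdot)$ has compact sublevel sets. It satisfies $D(\widetilde\Sigma\|\widehat\Sigma)\le D(\widetilde\Sigma\|\Sigma)=O(m^2/n)$. By Eq. (1) and the triangle inequality, $D(\Sigma\|\widehat\Sigma)=O(m^2/n)$ once $n/m^2$ exceeds an absolute constant.

For the efficient estimator, note that the block of $\Sigma^{-1}$ between view $i$ and all later views has rank at most $d$. A truncated singular value decomposition gives rational matrices $L_i,M_i$, with $d$ columns, such that $L_iM_i^\top$ is within $O(\eta)$ of the same block of $\widetilde\Sigma^{-1}$. Let $Z_i$ have zero rows on the earlier views, rows $L_i/t$ on view $i$, and rows $-tM_i$ on the later views. Put

$$\widehat K=\Lambda-\sum_{i<\nu}Z_iZ_i^\top,$$

where the block diagonal matrix $\Lambda$ makes the diagonal blocks of $\widehat K$ equal to those of $\widetilde\Sigma^{-1}$. Choose $t>0$ with $t^2\|M_i\|^2\le\eta$ for all $i$. Then $\|\widehat K-\Sigma^{-1}\|=O(\eta)$, so $\Lambda\succcurlyeq\widehat K\succ0$ for small $\eta$. The matrix $\widehat K^{-1}-\Lambda^{-1}$ is positive semidefinite of rank at most $(\nu-1)d$. Thus $\widehat\Sigma=\widehat K^{-1}$ has the required form, and its divergence is $O(m^2/n)$.

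*Part (b).* Run the algorithm of Theorem 2 on $\widetilde\Sigma$, returning $I$ if it fails. The relative error is $O((m/n)^{1/4})$. By Eq. (1), $D(\Sigma\|\widehat\Sigma)=O(m^{3/2}n^{-1/2})$.

*Part (c).* Suppose that such an estimator has exponent $\alpha>1/2$, with constant $a$. Given a satisfiability instance, apply Lemma 7 with

$$\ell=p^{\lceil c/\gamma\rceil},\qquad\varepsilon=\frac1{mt},\qquad n=t^4,$$

where $t$ is a sufficiently large fixed power of $p$. Draw $n$ samples from $\mathcal N(0,\Sigma_0)$. Their rounded values can be generated in polynomial time to within total variation distance $0.01$. Run the estimator, and accept if it returns a valid model with at most $(1+p^{-c})d$ factors and $\|\widehat\Sigma-\Sigma_0\|\le p^{-c}\varepsilon$. These conditions can be checked in polynomial time. By Lemma 7, an unsatisfiable instance is never accepted.

For a satisfiable instance, let $\Sigma$ be the regular model of Lemma 7. The eigenvalues of $\Sigma_0^{-1}\Sigma$ are within $2\varepsilon^2$ of one, so

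$$nD(\Sigma\|\Sigma_0)\le2nm\varepsilon^4=2/m^3.$$

Since $m\ge14q\ge84$, Pinsker's inequality shows that the laws of the two samples of size $n$ are within total variation distance $0.01$. With probability at least $2/3-0.02$, the output therefore satisfies $D(\Sigma\|\widehat\Sigma)\le m^at^{-4\alpha}$. By Eq. (1),

$$\|\widehat\Sigma-\Sigma_0\|\le\varepsilon^2+O(m^{a/2}t^{-2\alpha}).$$

As $2\alpha>1$ and $m$ is polynomial in $p$, the right side is at most $p^{-c}\varepsilon$ for our choice of $t$. Also $d^{1-\gamma}\le p^{-c}d$, so the instance is accepted. This places an NP-complete problem in RP.

*Part (d).* Use the same test with the matrix of Lemma 8 and the threshold $p^{-c}$. In the satisfiable case, the samples come from a regular model for every $n$. If $\alpha>0$, a polynomial sample size makes the error $O(m^{a/2}n^{-\alpha/2})$ smaller than the threshold. Again NP = RP. ■
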